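# The Optimal Weight Distortion of Pointwise Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tawn, Roberts and Rosenthal gave a tempering formula which preserves the weights of Gaussian components using only the value, gradient and Hessian at the current point. We determine how well any such pointwise formula can treat non-Gaussian components. We consider well-separated modes, tempered separately, whose potentials have Hessians between $I$ and $\kappa I$. Consider a pointwise ladder which heats every mode, has subexponentially many levels, and has no exponential bottleneck within a mode or between adjacent levels. We prove that, however many derivatives it uses, it distorts the relative weight of two comparably weighted modes by at least $\rho^{d/2-o(d)}$ in the worst case, where $\rho=(\kappa^{1/4}+\kappa^{-1/4})/2$. We construct a second-order ladder which attains this rate. As $\kappa\to1$ the optimal exponent is quadratic in $\kappa-1$, whereas without the Hessian it is at least linear. Under idealised mixing assumptions, and for a fixed set of mode weights, the new ladder has relaxation time $O(d[\log d]^2)$ whenever $\kappa-1=O(d^{-1/2})$.

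**Keywords:** Simulated Tempering · Multimodality · Weight Preservation · Lower Bounds · Moreau Envelope

## 1 Introduction

Suppose that we wish to sample from a multimodal density $\pi$ on $\mathbb R^d$. Simulated and parallel tempering (Geyer 1991; Marinari and Parisi 1992) connect $\pi$ to a flatter density through a ladder of auxiliary targets. These are usually powers of $\pi$. Taking powers can shrink the weight of a mode exponentially in $d$, and the algorithms then mix torpidly (Woodard et al. 2009b; Bhatnagar and Randall 2016).

Tawn et al. (2020, Theorem 1) found two corrections which are exact for Gaussian components. The first is *pointwise*: it needs two derivatives at the current state and no knowledge of where the modes are. It explodes between modes, however, so they based their HAT algorithm on the second, which uses the mode points. For product components, and assuming that the weights are preserved, they obtained a complexity of $O(d[\log d]^2)$.

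In this paper we ask how far the pointwise correction can be improved, and we find the exact exponential rate. For modes of condition number $\kappa$, the best possible weight distortion is $\rho^{d/2+o(d)}$, where

$$\rho=\rho(\kappa)=\tfrac12\big(\kappa^{1/4}+\kappa^{-1/4}\big).$$

It is attained by an explicit formula involving the determinant of a shifted Hessian, and higher derivatives cannot improve on it. For $\kappa=2$ and $d=100$ we have $\rho^{d/2}\approx2.1$, while the corresponding factor for power tempering is about $10^{15}$.

Section 2 defines pointwise rules and reviews earlier work. Section 3 introduces the new ladder. Section 4 states the lower bounds and the resulting complexity order, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Pointwise Tempering

### 2.1 Rules and Ladders

Write the target as $\pi\propto\sum_{j=1}^Jh_j$. As in Theorem 1 and Section 5 of Tawn et al. (2020), we model well-separated modes by tempering each component separately.

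Fix $\kappa>1$. Let $\mathcal M_\kappa$ be the set of functions $h=e^{-V}$ on $\mathbb R^d$ such that $V$ is smooth,

$$I\prec\nabla^2V\prec\kappa I,\qquad\text{and}\qquad \tfrac12<\textstyle\int h<2 .$$

The last condition makes the modes comparable in weight. The minimiser of $V$ is the *mode point*.

**Definition 1 (Pointwise rule).** A pointwise rule of order $r$ is a non-negative lower semicontinuous function $F$, acting on $h=e^{-V}$ by

$$F[h](x)=F\big(V(x),\nabla V(x),\dots,\nabla^rV(x)\big).$$

We write $m_F(h)=\int F[h]$ and $M(F)=\sup_{h\in\mathcal M_\kappa}m_F(h)$.

A rule may depend on $d$ and $\kappa$, but not directly on $x$. It need not be rotation invariant.

**Definition 2 (Ladder and distortion).** A pointwise ladder is a sequence of rules $F_0,\dots,F_n$ with $F_0[h]=h$ and $0<m_{F_i}(h)<\infty$ on $\mathcal M_\kappa$. Its distortion is

$$D=\max_i\ \sup_{h,h'\in\mathcal M_\kappa}\frac{m_{F_i}(h)}{m_{F_i}(h')}.$$

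Thus $D$ is the largest imbalance that the ladder can create between two modes whose true weights are within a factor of four.

### 2.2 Weight Distortion in Existing Methods

Power tempering is the rule $e^{-\beta V}$. On Gaussians with Hessians $I$ and $\kappa I$ it changes the weight ratio by $\kappa^{(1-\beta)d/2}$. The pointwise correction of Tawn et al. (2020) is

$$\exp\Big\{-V+\tfrac{1-\beta}{2}\,\nabla V^T(\nabla^2V)^{-1}\nabla V\Big\},\tag{1}$$

with the sign chosen so that a covariance $\Sigma$ becomes $\Sigma/\beta$.

Their second correction is $h(x)^\beta h(\mu)^{1-\beta}$, where $\mu$ is the mode point. This too can lose a factor $\kappa^{d/2}$. Take two modes which agree on a very large ball, and whose Hessians tend to $I$ and to $\kappa I$ at infinity. Rescaling $x$ by $\beta^{1/2}$ shows that their tempered weight ratio tends to $\kappa^{d/2}$ as $\beta\to0$.

Later methods use information which is not pointwise. The ALPS algorithm (Tawn et al. 2021) cools the modes about known mode points until they are nearly Gaussian. Lee and Santana-Gijzen (2025) start from a point near each mode and estimate the weights by Monte Carlo. Chen et al. (2026) use a diffusion path, whose densities are convolutions of the target.

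On the negative side, Woodard et al. (2009b) treat power tempering of Gaussian mixtures. Ge et al. (2018) prove an exponential query bound which comes from the difficulty of finding a mode. We know of no earlier bound on the weight distortion of general rules that use derivatives.

## 3 Determinant Adjusted Tempering

If $V$ is strongly convex, then $x\mapsto\nabla V(x)$ is a diffeomorphism of $\mathbb R^d$. Hence the integral of $e^{-b|\nabla V|^2/2}\det\nabla^2V$ does not depend on $V$. This change of variables is familiar from the Kac–Rice formula and from optimisation-based samplers (Bardsley et al. 2014). It provides hot levels at which all modes have exactly the same weight. The difficulty is to join these levels to the target.

For $t\in[0,1]$, set

$$a_t=1-\frac{\log(1+(\kappa-1)t)}{\log\kappa},\qquad b_t=\frac{t\,a_t}{1-t},$$

with $b_1=(\kappa-1)/(\kappa\log\kappa)$ by continuity.

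**Definition 3 (Determinant Adjusted Tempering, DAT).** The first stage consists of the rules

$$P_t=\exp\Big\{-a_tV-\tfrac12b_t|\nabla V|^2\Big\}\det\big((1-t)I+t\nabla^2V\big),\qquad 0\le t\le1 .$$

The second stage consists of the rules

$$P_{1,\beta}=\exp\Big\{-\tfrac12\beta b_1|\nabla V|^2\Big\}\det\nabla^2V,\qquad 0<\beta\le1 .$$

A determinant is read as zero unless its matrix is positive definite.

Note that $P_0[h]=h$ and $P_1=P_{1,1}$.

**Theorem 1 (DAT weights).** *Let $h=e^{-V}$ have mass $w$, where $V$ is smooth and $I\preceq\nabla^2V\preceq\kappa I$.*

*(a) There are constants $C_t>0$, depending only on $t$, $\kappa$ and $d$, such that*

$$C_t\,w^{a_t}\le\int P_t[h]\le\rho^{d/2}\,C_t\,w^{a_t}.$$

*(b) $\int P_{1,\beta}[h]=(2\pi/(\beta b_1))^{d/2}$.*

**Remark 1.** DAT moves unequal weights towards equality. If $J$ modes have weights $w_j$ summing to one, then mode $j$ has weight at least $w_j/(J\rho^{d/2})$ at every level.

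**Remark 2.** Unlike (1), DAT does not explode when it is applied directly to a mixture $e^{-V}=\sum_je^{-V_j}$ of such components. With $r_j=e^{V-V_j}$,

$$\nabla^2V=\sum_jr_j\nabla^2V_j-\mathrm{Cov}_r(\nabla V_j)\preceq\kappa I,$$

so the determinants are at most $\kappa^d$. For $t<1$ the rule is therefore at most $\kappa^d\sum_je^{-a_tV_j}$. In the second stage, $\nabla^2V\succ0$ forces $|\nabla V-\nabla V_j|^2\le J\kappa d$ for the $j$ with the largest $r_j$, which again gives Gaussian tails. By dominated convergence, at each fixed level the weights tend to the componentwise ones as the modes are moved apart.

The following table evaluates the two factors. Up to a change of scale, its first row is the example in Section 4.1 of Tawn et al. (2020).

| $\kappa$ | $d$ | Power tempering, $\kappa^{d/2}$ | DAT, $\rho^{d/2}$ |
|---|---|---|---|
| 9 | 10 | $5.9\times10^4$ | 2.05 |
| 2 | 100 | $1.1\times10^{15}$ | 2.11 |
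| 1.1 | 1000 | $5.0\times10^{20}$ | 1.15 |

## 4 Lower Bounds and Computational Complexity

### 4.1 Assumptions

A ladder which does nothing has bounded distortion, so we must say what a ladder is required to achieve. Write $g_i=F_i[h]/m_{F_i}(h)$ for the normalised tempered components.

**Definition 4 (Admissibility).** A ladder is $(L,R)$-admissible if the following hold for every $h\in\mathcal M_\kappa$.

- **(A1)** $n\le L$, and $\int\min(g_i,g_{i+1})\ge1/L$ for all $i<n$.
- **(A2)** $\mathrm{Var}_{g_i}f\le L\int|\nabla f|^2g_i$ for all $i$ and all bounded Lipschitz $f$.
- **(A3)** At least half the mass of $g_n$ lies further than $R\sqrt d$ from the mode point.

Conditions (A1) and (A2) are versions of the usual overlap and within-mode mixing conditions (Woodard et al. 2009a). Condition (A3) says that the last level is hot.

### 4.2 Main Results

We first record that DAT is admissible with polynomial parameters.

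**Theorem 2 (Admissibility of DAT).** *For $d\ge2$ there is a ladder of $O(\sqrt d\log d)$ DAT rules, ending at $\beta=d^{-2}$, with the following properties. For every $h$ as in Theorem 1, adjacent levels overlap by at least $1/2$, (A2) holds with constant $\kappa d^2$, and (A3) holds with $R=d/(2\kappa)$. The distortion is at most $4\rho^{d/2}$. The implied constant is bounded when $\kappa$ is bounded.*

Our main result is that this exponent cannot be improved.

**Theorem 3 (Optimality).** *Fix $\kappa>1$. For each $d$, take an $(L_d,R_d)$-admissible pointwise ladder, whose rules may have any finite orders. Suppose that $\log L_d=o(d)$ and $R_d\to\infty$. Then the distortions satisfy*

$$\liminf_{d\to\infty}\frac1d\log D_d\ \ge\ \frac12\log\rho(\kappa).$$

The proof uses a rotated product mode which is uniformly close to an isotropic Gaussian, but whose curvature in each coordinate alternates between nearly $1$ and nearly $\kappa$. A wall surrounds the bulk of this mode. Other modes can show the same derivatives as the wall on a volume about $\rho^{d/2}$ times larger. A pointwise rule cannot put mass on the wall without giving far more to one of them.

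The Hessian is essential to DAT.

**Theorem 4 (Rules without the Hessian).** *In the setting of Theorem 3, suppose that all the rules have order at most one. Then*

$$\liminf_{d\to\infty}\frac1d\log D_d\ \ge\ \log\Big(1+\frac{\kappa-1}{1+\sqrt{2\kappa}}\Big).$$

As $\kappa\to1$, the exponent in Theorem 4 is asymptotic to $(\sqrt2-1)(\kappa-1)$. The exponent in Theorem 3 is asymptotic to $(\kappa-1)^2/64$.

**Remark 3.** Condition (A2) cannot be dropped. Replace the first stage of DAT by the single intermediate level $h+(b_1/2\pi)^{d/2}P_1[h]$. The resulting ladder has bounded distortion and satisfies (A1) and (A3). By Theorem 3, it has only moved the bottleneck inside some mode.

### 4.3 Complexity Order

Consider $J$ modes as in Theorem 1, with weights summing to one and at least $w_{\min}$. We use the idealisation of Tawn et al. (2020, Section 5.1): the levels are equally likely, mixing within a mode is immediate, and modes mix immediately at the hottest level.

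Concretely, each iteration redraws the state from its current tempered component and then makes one of three equally likely moves. Two are Metropolis proposals to the adjacent levels. The third redraws the mode from its stationary weights if the level is $n$, and otherwise does nothing.

**Corollary 1.** *With the ladder of Theorem 2, the resulting chain on (level, mode) pairs has inverse spectral gap $O\big(Jw_{\min}^{-1}\,\rho^{d/2}\,d[\log d]^2\big)$.*

*Proof.* By Remark 1, every pair has probability at least $\alpha=w_{\min}/(J\rho^{d/2}(n+1))$. Given a function $f$, let $\bar f$ be its mean at level $n$, and put

$$E=\sum_j\Big[(f(n,j)-\bar f)^2+\sum_{i<n}\big(f(i,j)-f(i+1,j)\big)^2\Big].$$

Cauchy–Schwarz gives $(f(i,j)-\bar f)^2\le(n+1)E$, so $\mathrm{Var}f\le(n+1)E$. Since the overlaps are at least $1/2$, the Dirichlet form is at least $\alpha E/6$. ∎

For fixed weights and $\kappa-1=O(d^{-1/2})$, the order is $O(d[\log d]^2)$. The components need not be products, and the tempered targets use no mode points. Power tempering and HAT keep their worst-case distortion bounded only when $\kappa-1=O(d^{-1})$.

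## 5 Conclusion and Further Work

Admissible pointwise ladders cannot preserve the weights of all modes in $\mathcal M_\kappa$. The optimal distortion is $\rho^{d/2+o(d)}$, and two derivatives suffice to attain it.

These results have limitations. Mixing between modes at the hottest level is assumed, and DAT needs to know the curvature bounds. Theorem 3 concerns pointwise formulae and is not a bound on all algorithms. For example, the two-point formula $h(x-\tau\nabla V(x))\det(I-\tau\nabla^2V(x))$ preserves mass exactly when $0<\tau<1/\kappa$.

Our extremal mode has a rapidly varying Hessian, and it would be interesting to find the optimal rate when third derivatives are bounded. We also do not know whether Theorem 4 is sharp.

## 6 Appendix

We use three published inequalities.

- **Prékopa–Leindler** (see Brascamp and Lieb 1976). If $0<a<1$ and non-negative functions satisfy $f(ax+(1-a)y)\ge f_1(x)^af_2(y)^{1-a}$ for all $x,y$, then $\int f\ge(\int f_1)^a(\int f_2)^{1-a}$.
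- **Poincaré** (Brascamp and Lieb 1976). A probability density $e^{-U}$ with $\nabla^2U\succeq\gamma I$ satisfies $\mathrm{Var}f\le\gamma^{-1}\mathbb E|\nabla f|^2$.
- **Inverse logarithmic Sobolev** (Artstein-Avidan et al. 2012). Let $e^{-U}$ be a smooth probability density whose potential has Hessian between two positive multiples of $I$. Then its entropy satisfies $\mathbb EU\le\frac d2\log(2\pi e)-\frac12\mathbb E\log\det\nabla^2U$, with equality for Gaussians.

Write $K(q,\xi)=q\log\frac q\xi+(1-q)\log\frac{1-q}{1-\xi}$.

### 6.1 Proof of Theorem 1

Part (b) follows from the substitution $z=\nabla V(x)$. This also gives (a) at $t=1$, and $t=0$ is trivial. Since $P_t[wh]=w^{a_t}P_t[h]$, we may take $w=1$.

Put $s=t/(1-t)$ and regard $a=a_t$ as a decreasing function of $s$. By definition,

$$\kappa^{1-a}=\frac{1+s\kappa}{1+s}.\tag{2}$$

Let $V_s(z)=\min_x\{V(x)+|z-x|^2/(2s)\}$ be the Moreau envelope. The minimiser satisfies $z=x+s\nabla V(x)$. With $H=\nabla^2V(x)$ we have

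$$V_s(z)=V(x)+\tfrac s2|\nabla V(x)|^2,\qquad \nabla^2V_s=H(I+sH)^{-1},\qquad\partial_sV_s=-\tfrac12|\nabla V_s|^2 .$$

Changing variables gives

$$\int P_t[h]=(1-t)^dZ(s),\qquad Z(s)=\int e^{-aV_s(z)}\,dz .$$

When $h$ is the $N(0,I/\lambda)$ density, $Z$ equals

$$Z_\lambda(s)=\big[(2\pi)^{1-a}a^{-1}\lambda^{a-1}(1+s\lambda)\big]^{d/2}.$$

By (2), $Z_1(s)=Z_\kappa(s)$ for all $s$.

*Upper bound.* We differentiate along the Hamilton–Jacobi flow, as in Bobkov et al. (2001); see Bez et al. (2023) for related inequalities under curvature constraints. Let $\mathbb E$ and $\mathrm{Ent}$ denote expectation and differential entropy for the density $e^{-aV_s}/Z$. Integration by parts gives $a\,\mathbb E|\nabla V_s|^2=\mathbb E\,\mathrm{tr}\nabla^2V_s$. Hence

$$\frac{d}{ds}\frac{\log Z}{a}=\frac{|a'|}{a^2}\,\mathrm{Ent}+\frac1{2a}\mathbb E\,\mathrm{tr}\nabla^2V_s\ \le\ \mathbb E\sum_{i=1}^d\psi_s(\eta_i).$$

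Here the $\eta_i$ are the eigenvalues of $\nabla^2V_s$, we have used the inverse logarithmic Sobolev inequality, and

$$\psi_s(\eta)=\frac{|a'|}{2a^2}\log\frac{2\pi e}{a\eta}+\frac{\eta}{2a}.$$

The $\eta_i$ lie in $[1/(1+s),\,\kappa/(1+s\kappa)]$. The Gaussians with $\lambda=1$ and $\lambda=\kappa$ give equality at the two endpoints. Since $Z_1\equiv Z_\kappa$, the convex function $\psi_s$ takes the same value at both endpoints, and this value is its maximum on the interval. So $a^{-1}\log Z$ grows no faster than $a^{-1}\log Z_1$. Both vanish at $s=0$, whence $Z\le Z_1$.

*Lower bound.* Put $\lambda_*=(1-a)/(as)$. If $az=ax+(1-a)y$, the definition of $V_s$ gives

$$e^{-aV_s(z)}\ge\big(e^{-V(x)}\big)^a\big(e^{-\lambda_*|y|^2/2}\big)^{1-a}.$$

By Prékopa–Leindler, $a^dZ\ge(2\pi/\lambda_*)^{(1-a)d/2}$. This says that $Z\ge Z_{\lambda_*}$.

*The ratio.* Substitution gives $\frac2d\log(Z_1/Z_{\lambda_*})=K(1-a,t)$. Let $T=\frac12\log\kappa$ and $\Psi(x)=\log(x^{-1}\sinh x)$. Since $t=(\kappa^{1-a}-1)/(\kappa-1)$,

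$$t=(1-a)\,e^{-aT+\Psi((1-a)T)-\Psi(T)},\qquad 1-t=a\,e^{(1-a)T+\Psi(aT)-\Psi(T)} .$$

Therefore

$$K(1-a,t)=\Psi(T)-a\Psi(aT)-(1-a)\Psi((1-a)T).$$

The function $\Psi$ is convex and increasing on $[0,\infty)$, so $x\Psi(x)$ is convex there. The last expression is thus largest at $a=1/2$, where it equals $\log\cosh(T/2)=\log\rho$. Take $C_t=(1-t)^dZ_{\lambda_*}$. ∎

### 6.2 Proof of Theorem 2

The distortion bound follows from Theorem 1. Place the mode point at $0$, and let $g_t\propto P_t[h]$. Put

$$z=(1-t)x+t\nabla V(x),\qquad \gamma_t=\frac{a_t}{1-t}=\int_0^1|a'_{t+u(1-t)}|\,du,$$

where primes now denote derivatives in $t$. Then $\gamma_t\in[1/\kappa,1]$. The derivatives of $a_t$ and $b_t=t\gamma_t$ are bounded when $\kappa$ is bounded.

Under $g_t$, the variable $z$ has density proportional to $e^{-U}$, where $U=a_tV+\frac12b_t|\nabla V|^2$. With $H=\nabla^2V(x)$,

$$\nabla_zU=\gamma_t\nabla V(x),\qquad\nabla_z^2U=\gamma_tH\big((1-t)I+tH\big)^{-1}.$$

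So $\kappa^{-1}I\preceq\nabla_z^2U\preceq\kappa I$, and $\mathbb E|z|^2\le\kappa\,\mathbb E[z\cdot\nabla_zU]=\kappa d$. The map $z\mapsto x$ is $1$-Lipschitz, so (A2) holds in the first stage with constant $\kappa$.

For the overlaps, let $Y(z)=\nabla V(x)-x$. This vector field has bounded derivative and vanishes at $0$. We have

$$\partial_t\log P_t[h](x)=-a_t'V-\tfrac12b_t'|\nabla V|^2+Y\cdot\nabla_zU+\big(\mathrm{div}_zY-Y\cdot\nabla_zU\big).$$

The first three terms have $z$-gradient $O(|z|)$, so their variances are $O(d)$. For the last term, integrating by parts twice gives

$$\mathbb E\big(\mathrm{div}_zY-Y\cdot\nabla_zU\big)^2=\mathbb E\,\mathrm{tr}\big((\nabla_zY)^2\big)+\mathbb E\,Y^T\nabla_z^2U\,Y=O(d).$$

Hence $\|\partial_t\sqrt{g_t}\|_2^2=\frac14\mathrm{Var}(\partial_t\log P_t[h])=O(d)$. The total variation distance between $g_t$ and $g_{t'}$ is at most $\|\sqrt{g_t}-\sqrt{g_{t'}}\|_2$. So $O(\sqrt d)$ equally spaced values of $t$ give overlaps of at least $1/2$.

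In the second stage, $z=\nabla V(x)$ is exactly $N(0,I/(\beta b_1))$. Steps of $d^{-1/2}$ in $\log\beta$ give overlaps of at least $1/2$, and (A2) holds with constant $\kappa/\beta$. At $\beta=d^{-2}$ we have $|x|\ge|z|/\kappa>d^{3/2}/(2\kappa)$ with probability at least $1/2$. ∎

### 6.3 Two Lemmas

The first lemma says that an admissible ladder must put mass on any wall around a mode.

**Lemma 1.** *Take an $(L,R)$-admissible ladder and $h\in\mathcal M_\kappa$. Let $f:\mathbb R^d\to[0,1]$ be $G$-Lipschitz, with $\int fg_0\ge3/4$ and $f=0$ further than $R\sqrt d$ from the mode point. Suppose that $\nabla f=0$ almost everywhere outside a set $S$, and that $\int_SF_i[h]\le\varepsilon M(F_i)<\infty$ for all $i$. Then $D\ge1/(64L^4G^2\varepsilon)$.*

*Proof.* We have $g_i(S)\le\varepsilon D$, so (A2) gives $\mathrm{Var}_{g_i}f\le LG^2\varepsilon D$. Let $f_i=\int fg_i$. Integrate the inequality

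$$(f_i-f_{i+1})^2\le2(f-f_i)^2+2(f-f_{i+1})^2$$

against $\min(g_i,g_{i+1})$. By (A1), $|f_i-f_{i+1}|\le2LG\sqrt{\varepsilon D}$. By (A3), $f_n\le1/2$. Summing over $i$ gives $1/4\le2L^2G\sqrt{\varepsilon D}$. ∎

If some $M(F_i)$ is infinite then $D=\infty$, so we assume from now on that all are finite.

The second lemma says that the Hessian seen by a rule can be changed in $m$ directions at a cost exponential only in $m$. Its proof is the lamination argument from the calculus of variations (see Dacorogna 2008). Write $F(v,y,H)$ for the value of a rule when all derivatives above the second vanish.

**Lemma 2.** *Let $1<\lambda_1<\lambda_2<\kappa$. There is an integer $N=N(\lambda_1,\lambda_2,\kappa)$ with the following property. If $F$ is a rule, $m\ge1$, and $e^{-V}\in\mathcal M_\kappa$ has $\lambda_1I\preceq\nabla^2V\preceq\lambda_2I$, then*

$$\int\sup_HF\big(V(x),\nabla V(x),H\big)\,dx\le2^{Nm}M(F).$$

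*The supremum is over $\lambda_1I\preceq H\preceq\lambda_2I$ with $\mathrm{rank}(H-\nabla^2V(x))\le m$.*

*Proof.* Allow rules to take the value $+\infty$, and define

$$\mathcal LF(v,y,H)=\tfrac12\sup\big\{F(v,y,H+B):\ B=B^T,\ \mathrm{rank}\,B\le1,\ I\prec H\pm B\prec\kappa I\big\}.$$

This is a supremum of lower semicontinuous functions, so it is a rule of order two. We claim that

$$M(\mathcal LF)\le M(F).\tag{3}$$

Fix any $h=e^{-V}\in\mathcal M_\kappa$ and a small $\eta>0$. Let $\varphi\ge0$ be continuous and compactly supported, with $\varphi<\mathcal LF[h]$ wherever $\varphi>0$. By lower semicontinuity, the integrals of such functions approach $\int\mathcal LF[h]$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1-\eta$. Let $\omega$ be smooth and $1$-periodic, with $|\omega''|\le1$ and $\omega''=1$ on an interval of length $\frac12-\eta$.

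At a point $x_0$ with $\varphi(x_0)>0$, choose $B=b\,ee^T$ as in the definition of $\mathcal L$ such that

$$F\big(V(x_0),\nabla V(x_0),\nabla^2V(x_0)+B\big)>2\varphi(x_0).$$

Let $V_0$ be the second-order Taylor polynomial of $V$ at $x_0$. Replace $V$ by

$$V+\zeta\Big(\frac{x-x_0}{\epsilon}\Big)\Big[V_0-V+b\,\epsilon^4\,\omega\Big(\frac{e\cdot x}{\epsilon^2}\Big)\Big].$$

On the ball $B(x_0,\epsilon)$ the new Hessian is $\nabla^2V(x_0)+\zeta\omega''B+O(\epsilon)$. For small $\epsilon$ this lies strictly between $I$ and $\kappa I$. On a proportion at least $(1-\eta)^d(\frac12-2\eta)$ of the ball, the new potential is locally quadratic with Hessian $\nabla^2V(x_0)+B$. Its value and gradient there are within $O(\epsilon)$ of those of $V$ at $x_0$. By lower semicontinuity, for all small $\epsilon$ the integral of $F$ over the ball is at least $(1-\eta)^d(1-4\eta)$ times that of $\varphi$.

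By Vitali's covering theorem, finitely many disjoint such balls carry all but $\eta$ of $\int\varphi$. Modify $V$ in each of them. The change in $V$ can be made uniformly small, so the new mode lies in $\mathcal M_\kappa$. Hence $M(F)\ge(1-\eta)^d(1-4\eta)(\int\varphi-\eta)$, and (3) follows.

Now choose $N$ with $2\kappa/N<\min(\lambda_1-1,\kappa-\lambda_2)$. Given $H$ as in the statement, write $H-\nabla^2V(x)=\sum_{l=1}^mB_l$ by the spectral theorem. Add the matrices $B_l/N$ cyclically, $N$ times each. Every intermediate matrix, plus or minus the next increment, is within $2\kappa/N$ of the segment from $\nabla^2V(x)$ to $H$. So every step is allowed in the definition of $\mathcal L$, and

$$\mathcal L^{Nm}F(V,\nabla V,\nabla^2V)\ge2^{-Nm}F(V,\nabla V,H).$$

Take the supremum over $H$, integrate, and apply (3) repeatedly. ∎

### 6.4 Proof of Theorem 3

Fix $1<\lambda_1<\lambda_2<\kappa$, then a small $\eta>0$, then a large $R$, and finally let $d$ be large. We write $o_\eta(1)$ for a quantity which tends to zero with $\eta$ and does not depend on $R$, $d$ or the rule. No threshold on $d$ in Steps 1–4 depends on the rule.

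Let $\Lambda_\nu$ be the diagonal matrix whose first $\nu$ entries are $\lambda_2$ and whose other entries are $\lambda_1$. Put $\nu_0=\lfloor d/2\rfloor$, and define $k$, $p$ and $\xi_0$ by

$$k^d=\det\Lambda_{\nu_0},\qquad k=p\lambda_2+(1-p)\lambda_1,\qquad\xi_0=p\lambda_2/k .$$

Then $1-\xi_0=(1-p)\lambda_1/k$. As $d\to\infty$, both $p$ and $1-\xi_0$ tend to $(1+\sqrt{\lambda_2/\lambda_1})^{-1}<1/2$. In particular,

$$K(\tfrac12,\xi_0)\to\log\rho(\lambda_2/\lambda_1).\tag{4}$$

We take $\eta$ so small that the limit of $p$ is below $\frac12-4\eta$.

**Step 1: A random mode.** Fix a smooth non-decreasing function $\sigma$, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. For $\delta<p\ell$, let $\chi_{\ell,\delta}$ be the $\ell$-periodic function given on $[-\delta/2,\ell-\delta/2)$ by

$$\chi_{\ell,\delta}(\tau)=\sigma(\tau/\delta)-\sigma((\tau-p\ell)/\delta).$$

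Its mean is $p$. Each period consists of a *stiff* interval where $\chi_{\ell,\delta}=1$, a *soft* interval where it is $0$, and two *layers* of width $\delta$.

Let $u$ be the periodic function of mean zero with $k+u''=\lambda_1+(\lambda_2-\lambda_1)\chi_{\ell,\delta}$. Then $|u'|\le\kappa\ell$ and $|u|\le\kappa\ell^2$. Take $\ell=d^{-2}$ and $\delta=\ell e^{-d^2}$, and set

$$V(x)=\frac d2\log\frac{2\pi}k+c+\frac k2|x|^2+\sum_{i=1}^du(x_i+\theta_i).\tag{5}$$

The $\theta_i$ are uniform on a period, $c$ is uniform on $[-0.1,0.1]$, and all are independent. For large $d$, the function $h=e^{-V}$ lies in $\mathcal M_\kappa$ and its mode point is within distance one of the origin.

**Step 2: The wall.** The function

$$Q(x)=\frac1d\sum_{i=1}^d\chi_{\ell,\ell/d}(x_i+\theta_i)$$

is a smoothed proportion of stiff coordinates. Let $f(x)=\phi_1(Q(x))\,\phi_2(|x|)$. Here $\phi_1$ falls linearly from $1$ to $0$ on $[\frac12-3\eta,\frac12-2\eta]$, $\phi_2$ does so on $[R\sqrt d,R\sqrt d+1]$, and both are constant elsewhere. Then $f$ is $O(d^3)$-Lipschitz, and $\nabla f=0$ outside

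$$S=\big\{\tfrac12-3\eta\le Q\le\tfrac12-2\eta,\ |x|\le R\sqrt d+1\big\}\cup\big\{Q\le\tfrac12-2\eta,\ 0\le|x|-R\sqrt d\le1\big\}.$$

The density $g_0$ is within a factor $1+o(1)$ of the $N(0,I/k)$ density. For fixed $x$, $Q(x)$ is an average of independent bounded variables of mean $p$. Hence $\int fg_0\to1$ in probability.

Finally, apply the same independent, uniformly random orthogonal transformation to $h$, $f$ and $S$. We shall prove that every rule $F$ satisfies

$$\mathbb E\int_SF[h]\le M(F)\exp\Big\{-\frac d2K(\tfrac12,\xi_0)+o_\eta(1)\,d\Big\}.\tag{6}$$

Averaging over the transformation is the same as averaging $F$ over the orthogonal group. The averaged rule is lower semicontinuous by Fatou's lemma, and its value of $M$ is no larger. So we may assume that $F$ is invariant, and work with (5) itself.

**Step 3: Reduction to quadratic pieces.** For fixed $x$, the phases $\tau_i=x_i+\theta_i \bmod\ell$ are independent and uniform. They determine $Q$. They also determine the derivatives of $V$ of order at least two, which we denote by $\mathcal D(\tau)$.

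For fixed $\tau$, change variables to $y=\nabla V=kx+(u'(\tau_i))_i$. The two parts of $S$ are mapped respectively into

$$\mathcal B=\{|y|\le k(R\sqrt d+2)\},\qquad\mathcal A=\{y\in\mathcal B:\ |y|\ge k(R\sqrt d-1)\}.$$

Put $v(y)=\frac d2\log\frac{2\pi}k+\frac{|y|^2}{2k}$. On $\mathcal B$ we have $|V-v(y)-c|\le0.1$ for large $d$. For $\mathcal Y\subseteq\mathcal B$, define

$$I_{\mathcal Y}(\tau)=k^{-d}\int_{\mathcal Y}\int_{-0.2}^{0.2}F\big(v(y)+c,\,y,\,\mathcal D(\tau)\big)\,dc\,dy .$$

For given $\tau$, the region $y\in\mathcal Y$ contributes at most $5I_{\mathcal Y}(\tau)$ to the left side of (6). Conversely, (5) still lies in $\mathcal M_\kappa$ when $c$ is uniform on $[-0.3,0.3]$. Averaging the bound $m_F\le M(F)$ over that family gives

$$\mathbb E\,I_{\mathcal B}(\tau)\le M(F).\tag{7}$$

This holds for every period $\ell\le d^{-2}$ and every $\delta<p\ell$. We use it to discard two events.

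First, suppose that some phase lies in a layer. The derivatives $\mathcal D(\tau)$ depend on $\tau_i$ only through its state: stiff, soft, or a position within one of the two layers. Compare with the construction which has the same $\delta$ and the shorter period $2\delta/p$. The likelihood ratio of a state, original against shorter, is at most $2$ for the stiff and soft states. It equals $2e^{-d^2}/p$ in the layers. Applying (7) to the shorter period, we find that this event contributes at most $5\cdot2^{d}e^{-d^2}p^{-1}M(F)$.

Second, suppose that no phase lies in a layer, and condition on which coordinates are stiff. Let $\nu$ be their number. Then $I_{\mathcal B}(\tau)$ is determined. Each term of $Q$ differs from the indicator of stiffness with probability at most $C/d$, independently, where $C=C(\lambda_1,\lambda_2)$. By (7), the event $|Q-\nu/d|>\eta$ contributes at most $5\cdot2^d(C/d)^{\eta d}M(F)$.

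Both contributions are superexponentially small. In the remaining case, $x\in S$ implies that $\nu\le d/2$ and $y\in\mathcal Y_\nu$, where

$$\mathcal Y_\nu=\mathcal B\ \text{ if }\nu\ge(\tfrac12-4\eta)d,\qquad\mathcal Y_\nu=\mathcal A\ \text{ otherwise.}$$

Let $\Phi_\nu(v,s)$ be the supremum of $F(v,y,H)$ over $|y|=s$ and all $H$ with the same spectrum as $\Lambda_\nu$. Put

$$X_\nu=\int_{\mathcal Y_\nu}\int_{-0.2}^{0.2}\Phi_\nu\big(v(y)+c,|y|\big)\,dc\,dy .$$

The contribution of $\nu$ is at most

$$5\binom d\nu p^\nu(1-p)^{d-\nu}k^{-d}X_\nu=5\binom d\nu\xi_0^\nu(1-\xi_0)^{d-\nu}\frac{X_\nu}{\det\Lambda_\nu}\le5e^{-dK(\nu/d,\,\xi_0)}\frac{X_\nu}{\det\Lambda_\nu}.\tag{8}$$

**Step 4: Comparison with a Gaussian.** Let $\nu'=\nu_0$ if $\mathcal Y_\nu=\mathcal B$, and $\nu'=\max(\nu,1)$ otherwise. Then $|\nu-\nu'|\le4\eta d$ for large $d$. For $|c|\le0.3$, the potential

$$W_c(x)=\tfrac d2\log2\pi-\tfrac12\log\det\Lambda_{\nu'}+c+\tfrac12x^T\Lambda_{\nu'}x$$

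defines a member of $\mathcal M_\kappa$.

Suppose that $H$ has the spectrum of $\Lambda_\nu$. By invariance, $F(v,y,H)$ depends on $(y,H)$ only through $|y|$ and the length of the projection of $y$ on the $\lambda_2$-eigenspace. If $\nu\ge1$, any $y$ lies in a plane spanned by one eigenvector of $\Lambda_\nu$ of each kind. Rotating $\Lambda_\nu$ within this plane produces every possible projection length.

So for every $y$, and trivially when $\nu=0$, the supremum defining $\Phi_\nu(v,|y|)$ needs only that $y$ and matrices with $\mathrm{rank}(H-\Lambda_{\nu'})\le|\nu-\nu'|+2$. Lemma 2 gives

$$\int_{-0.3}^{0.3}\int\Phi_\nu\big(W_c,|\nabla W_c|\big)\,dx\,dc\le2^{N(4\eta d+2)}M(F).\tag{9}$$

Substitute $y=\Lambda_{\nu'}x$. Let $\xi(y)=|y|^{-2}\sum_{i\le\nu'}y_i^2$ and $\Delta=1/\lambda_1-1/\lambda_2$. Since $\xi_0/\lambda_2+(1-\xi_0)/\lambda_1=1/k$,

$$W_c=v(y)+c-\frac{\Delta|y|^2}{2}\big(\xi(y)-\xi_*\big),\qquad\xi_*=\xi_0+\frac{(\nu_0-\nu')\log(\lambda_2/\lambda_1)}{\Delta|y|^2}.$$

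If $\mathcal Y_\nu=\mathcal B$ then $\xi_*=\xi_0$. Otherwise $|\xi_*-\xi_0|\le\eta$ on $\mathcal Y_\nu$, provided that $R$ is large enough.

On each sphere in $\mathcal Y_\nu$, keep only the directions with $|\xi(y)-\xi_*|\le d^{-2}$. For these, $|W_c-v(y)-c|\le0.1$ when $d$ is large. For a uniform direction, $\xi$ has the $\mathrm{Beta}(\nu'/2,(d-\nu')/2)$ distribution. By Stirling's formula, the proportion of directions kept is at least

$$d^{-O(1)}e^{-\frac d2K(\nu'/d,\,\xi_*)}\ \ge\ e^{-\frac d2K(\nu/d,\,\xi_0)-o_\eta(1)d}.$$

Here we used the uniform continuity of $K$ when its second argument stays away from $0$ and $1$.

The left side of (9) is at least this proportion times $X_\nu/\det\Lambda_{\nu'}$. Since $\det\Lambda_{\nu'}\le\kappa^{4\eta d}\det\Lambda_\nu$, we obtain

$$\frac{X_\nu}{\det\Lambda_\nu}\le M(F)\,e^{\frac d2K(\nu/d,\,\xi_0)+o_\eta(1)d}.$$

Insert this in (8) and sum over $\nu\le d/2$. For these $\nu$ we have $K(\nu/d,\xi_0)\ge K(\frac12,\xi_0)$, because $\xi_0>1/2$. This proves (6).

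**Step 5: Conclusion.** Apply (6) to each $F_i$, divide by $M(F_i)$, and sum over $i$. By Markov's inequality, for large $d$ there is a realisation with $\int fg_0\ge3/4$ and $\int_SF_i[h]\le\varepsilon M(F_i)$ for all $i$, where

$$\varepsilon=2(L_d+1)\,e^{-\frac d2K(1/2,\,\xi_0)+o_\eta(1)d}.$$

Since $R_d\to\infty$, Lemma 1 applies. Together with (4) it gives

$$\liminf_{d\to\infty}\frac1d\log D_d\ge\frac12\log\rho(\lambda_2/\lambda_1)-o_\eta(1).$$

Let $\eta\to0$, and then let $\lambda_1\to1$ and $\lambda_2\to\kappa$. ∎

### 6.5 Proof of Theorem 4

We construct two radial modes which have the same values and gradients on shells of different radii.

For $\alpha\in(0,\pi/2)$, define two profiles on $[0,1]$. Let $q_1=1/\kappa$ up to $\cos\alpha$ and $q_1=1$ afterwards. Let $q_2=1$ up to $\sin\alpha$ and $q_2=1/\kappa$ afterwards. Then $\int_0^1tq_1(t)\,dt=\int_0^1tq_2(t)\,dt$, and

$$\frac{\int_0^1q_2}{\int_0^1q_1}=\frac{1+(\kappa-1)\sin\alpha}{\kappa-(\kappa-1)\cos\alpha}.$$

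The maximum $\Gamma$ of this ratio solves $(\kappa-1)\sqrt{1+\Gamma^2}=\kappa\Gamma-1$, so $\Gamma=1+(\kappa-1)/(1+\sqrt{2\kappa})$.

Fix $1<\Gamma'<\Gamma$. Replace the optimal profiles by smooth ones with values in a compact subinterval of $(1/\kappa,1)$, constant near zero and equal to a common constant on $[1,\infty)$. We can do this while keeping the first moments equal and the ratio above $\Gamma'$.

Let $y_0=R\sqrt d$ and $r_j(y)=\int_0^yq_j(t/y_0)\,dt$. Let $h_j=e^{-V_j}$ be the radial probability density for which $|\nabla V_j|=y$ at radius $r_j(y)$. The eigenvalues of $\nabla^2V_j$ are $1/q_j$ and $y/r_j(y)$, so $h_j\in\mathcal M_\kappa$. At the radius $r_j:=r_j(y_0)$,

$$V_j=V_j(0)+R^2d\int_0^1tq_j(t)\,dt,\qquad\text{and}\qquad|V_1(0)-V_2(0)|\le\tfrac d2\log\kappa .$$

Add to $q_1$ a multiple of a fixed non-negative smooth bump supported in $(0,1)$. By the intermediate value theorem, a multiple of size $O(R^{-2})$ makes the two values of $V_j$ equal. For large $R$ we still have $h_1\in\mathcal M_\kappa$ and $r_2/r_1\ge\Gamma'$.

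The two potentials now have the same value and gradient at $(r_1+t)e$ and $(r_2+t)e$, for every unit vector $e$ and every $t\ge0$. Let $S=\{r_1\le|x|\le r_1+1\}$. In polar coordinates, every rule of order at most one satisfies

$$\int_SF[h_1]\le\Big(\frac{r_1+1}{r_2+1}\Big)^{d-1}M(F).$$

Let $f$ fall linearly in $|x|$ from $1$ to $0$ across $S$. Since $r_1\ge R\sqrt d/\kappa$ and $\int|x|^2h_1\le d$, we have $\int fh_1\ge3/4$ when $R\ge2\kappa$. Lemma 1 gives $\liminf d^{-1}\log D_d\ge\log\Gamma'$. Let $\Gamma'\to\Gamma$. ∎
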